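# Non-Expansive Recurrent Neural Networks: An Exact Classification of Long-Term Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly contracting recurrent network forgets its past, so permanent memory requires contraction rate one. We determine exactly which sequence classification tasks contracting implicit RNNs can solve at this rate, on sequences of every length, with bounded states and an output margin. The answer covers every admissible activation and allows any width, depth and learned diagonal metric. There are three cases. Activations such as tanh give a finite input window and a periodic clock. Activations such as ReLU give exactly the regular languages in $\mathrm{AC}^0$, which include all cascades of latches but exclude parity. Activations such as the absolute value give all regular languages. The main obstacle is that copying a stored bit is an expansive operation. We overcome it with a version of the Krohn–Rhodes decomposition in which every bit is erased when it is read.

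**Keywords:** Contraction, Stability, Recurrent Neural Network, Expressivity, Finite Automata

## Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\operatorname{relu}(t)=\max(t,0)$. A word is a finite sequence of letters from a finite alphabet $\Sigma$, and a language is a set of words. An automaton in state $q$ moves to $q\cdot w$ on reading the word $w$. Maps of finite sets act on the right, so $mm'$ means $m$ followed by $m'$.

## 1 Introduction

Stability constraints make recurrent neural networks (RNNs) more predictable, and it is natural to ask which behaviours they exclude. Miller and Hardt (2019) bounded the spectral norms of the weights and showed that the resulting models are close to feedforward networks. Revay and Manchester (2020) sought to recover expressive power by learning a contraction metric together with the weights. Their contracting implicit RNNs (ci-RNNs) are defined by a linear matrix inequality (LMI), accept any activation with slopes in $[-1,1]$, and include the limiting rate $\lambda=1$. Designs aimed at long memory, such as identity initialization (Le et al., 2015) and orthogonal weights (Mhammedi et al., 2017), lie at this limit.

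For a single time step, expressivity is now understood. Goujon (2026) proved that ReLU networks with weights of spectral norm at most one approximate every non-expansive map on compact sets; see also Murari et al. (2026). This does not settle the recurrent question, because at rate one the approximation errors can accumulate.

### 1.1 Contraction and Memory

When $\lambda<1$, a bounded model that classifies with a margin can use only a finite window of its input (Hammer and Tiňo, 2003). When $\lambda=1$, trajectories cannot move apart, but they can stay separated forever.

**Example 1.** Starting from $x_0=0$, consider
$$x_{k+1}=1-\operatorname{relu}\big(1-\operatorname{relu}(x_k+u_k)\big),\qquad u_k\in\{-1,0,1\},$$
$$x_{k+1}=|x_k-u_k|,\qquad u_k\in\{0,1\}.$$
Both are ci-RNNs with $\lambda=1$. The first is a latch, which remembers its last non-zero input. The second computes parity. Its update can be approximated arbitrarily well by ReLU networks satisfying the LMI. Nevertheless, we will show that no bounded ReLU ci-RNN computes parity, whatever its hidden state.

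### 1.2 Finite Automata

Let $\mathsf{REG}$ be the class of regular languages, those accepted by finite automata. We use two smaller classes.

A language is in $\mathsf D$ if, for some $k$ and $p$, membership of words of length at least $k$ depends only on their last $k$ letters and their length modulo $p$.

An automaton is *counter-free* if no word cyclically permutes two or more of its states. A language $\mathcal L$ is in $\mathsf Q$ if, for some $p$, a counter-free automaton over $\Sigma\times\mathbb Z_p$ accepts $(a_1,1)\cdots(a_n,n)$ exactly when $a_1\cdots a_n\in\mathcal L$.

We have $\mathsf D\subsetneq\mathsf Q\subsetneq\mathsf{REG}$, with the latch and parity witnessing the two gaps. We rely on two classical results.

**Fact 1** (Barrington et al., 1992, with McNaughton and Papert, 1971). For a regular language $\mathcal L$, the following are equivalent:

1. $\mathcal L\in\mathsf Q$.
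2. For every $m\ge1$, the set of maps induced on the minimal automaton by words of length $m$ contains no non-trivial group.
3. $\mathcal L\in\mathrm{AC}^0$, that is, it has constant-depth, polynomial-size Boolean circuits of unbounded fan-in.

**Fact 2** (Krohn and Rhodes, 1965; see also Meyer, 1969). The state of any finite automaton is a function of finite-valued variables $z_1,\dots,z_r$ that evolve as follows. Each letter updates $z_i$ by a permutation or a constant map, chosen as a function of that letter and the old values of $z_1,\dots,z_{i-1}$. For a counter-free automaton, the only permutation needed is the identity.

Fact 2 underlies the closest earlier results. Knorozova and Ronca (2024) and Sarrof et al. (2024) realize counter-free automata by neural cascades and stacked state-space models. Grazzi et al. (2025) show that negative eigenvalues allow stacked linear RNNs with input-dependent matrices to go further. The class $\mathsf Q$ also arises for hard-attention transformers (Yang et al., 2024).

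In these recurrent constructions, one layer repeatedly reads the state of another without disturbing it. That cannot be carried over to our setting, since even the copy $(s,0)\mapsto(s,s)$ increases distances in every diagonal metric.

### 1.3 Contributions

Call $+1$ or $-1$ a *lossless slope* of a non-affine activation $\phi$ if $\phi$ has that slope throughout some open interval. By convention, affine activations have none. Theorem 1 shows that the number of lossless slopes determines the expressive power of the model set.

| Lossless slopes | Examples | Languages of bounded ci-RNNs |
|---|---|---|
| 0 | tanh, sigmoid, softplus | $\mathsf D$ |
| 1 | ReLU, leaky ReLU, ELU, hard tanh | $\mathsf Q=\mathsf{REG}\cap\mathrm{AC}^0$ |
| 2 | absolute value, Huber function | $\mathsf{REG}$ |

For ReLU models with a ReLU network as output map, unbounded states add no regular languages. We also show that the table describes exactly what strictly contracting models can do with resources independent of the sequence length. These are results about representation. We do not study training, and our constructions can be very large.

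## 2 Model Set

We consider systems $x_{k+1}=f(x_k,u_k)$ with scalar output $g(x_k)$, where $g$ is any Lipschitz function and
$$z^0=x,\qquad z^{\ell+1}=\phi_\ell(A_\ell z^\ell+B_\ell u+b_\ell),\qquad f(x,u)=z^L. \tag{1}$$
Fix a 1-Lipschitz activation $\phi:\mathbb R\to\mathbb R$. Each coordinate of $\phi_\ell$, called a unit, is either $\phi$ or the identity. Identity units are the skip connections of Revay and Manchester (2020).

### 2.1 Implicit RNNs at Rate One

The model is a ci-RNN if $A_\ell=W_\ell E_\ell^{-1}$ and there are positive definite diagonal matrices $P_\ell$ such that
$$\begin{pmatrix}E_\ell+E_\ell^\top-P_\ell&W_\ell^\top\\ W_\ell&P_{\ell+1}\end{pmatrix}\succeq0,\qquad \ell=0,\dots,L-1. \tag{2}$$
The condition $P_L=\lambda P_0$ then gives rate $\lambda$ in the metric $P_0^{-1}$. A model feasible for some $\lambda<1$ is also feasible for $\lambda=1$, so we take $\lambda=1$ unless stated otherwise.

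A Schur complement and the bound $E+E^\top-P\preceq E^\top P^{-1}E$ show that (2) implies $\|P_{\ell+1}^{-1/2}A_\ell P_\ell^{1/2}\|\le1$. Conversely, this norm bound gives (2) with $E_\ell=P_\ell$.

In the coordinates $P_\ell^{-1/2}z^\ell$, the model therefore has the following *normal form*. All $\|A_\ell\|\le1$, and each unit is the identity or $t\mapsto\phi(ct)/c$, with its own $c>0$. Conversely, every recurrence in normal form is a ci-RNN: append a layer of identity units, use the numbers $c^2$ as entries of $P_\ell$, and take $P_0=P_L=I$. We work in normal form from now on. The rescaling does not change lossless slopes.

### 2.2 Recognition

Letters are supplied as one-hot inputs, so each layer has an arbitrary letter-dependent bias. Let $F_w$ be the non-expansive state map induced by a word $w$, and let $x_w$ be the state it produces from a fixed initial state.

The model *recognizes* $\mathcal L$ if $g(x_w)\ge1$ for $w\in\mathcal L$ and $g(x_w)\le-1$ otherwise. It is *bounded* if the set of all $x_w$ is bounded. The next lemma is Rabin's (1963) argument for isolated cut-points.

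**Lemma 1.** Suppose a bounded ci-RNN recognizes $\mathcal L$. Then $\mathcal L$ is regular, and there is $\delta>0$ such that words with $|x_v-x_{v'}|<\delta$ lead to the same state of its minimal automaton.

**Proof.** Let $\Gamma>0$ be a Lipschitz constant of $g$, and put $\delta=2/\Gamma$. If exactly one of $vw,v'w$ is in $\mathcal L$, then $|x_v-x_{v'}|\ge|x_{vw}-x_{v'w}|\ge\delta$. A bounded $\delta$-separated set is finite, so the Myhill–Nerode theorem applies. ∎

### 2.3 Differences That Persist

Suppose $\phi$ has at most one lossless slope. Label each affine unit by its slope. Label each non-affine unit by its lossless slope, or by zero if it has none. Let $S_\ell$ be the diagonal matrix of labels in layer $\ell$, and define
$$\bar A=S_{L-1}A_{L-1}\cdots S_0A_0.$$
This matrix has norm at most one and depends on neither the state nor the input. The following lemma is an incremental form of the observation of Anil et al. (2019) that norm-preserving ReLU networks are linear.

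**Lemma 2.** For a letter $a$, put $\Delta=x-x'$ and $\Delta^+=F_a(x)-F_a(x')$.

(a) If $|\Delta^+|=|\Delta|$, then $\Delta^+=\bar A\Delta$.

(b) If $\phi=\operatorname{relu}$, then $|\Delta^+-\bar A\Delta|^2\le L\big(|\Delta|^2-|\Delta^+|^2\big)$.

**Proof.** Let $d$ and $d'$ be the differences entering and leaving a unit.

(a) No stage of the network increases distance, so $|d'|=|d|$ at every unit. If $d\ne0$, the 1-Lipschitz activation must have constant slope $\pm1$ between its two arguments. Hence $d'$ is always the label times $d$.

(b) All labels equal one. Since $d'$ lies between $0$ and $d$, we have $(d-d')^2\le d^2-d'^2$. Let $e_\ell$ collect the numbers $d-d'$ in layer $\ell$. Telescoping gives $\sum_\ell|e_\ell|^2\le|\Delta|^2-|\Delta^+|^2$ and $|\Delta^+-\bar A\Delta|\le\sum_\ell|e_\ell|$. Now apply Cauchy–Schwarz. ∎

## 3 Method

We construct models in two steps. We first simulate automata by machines that erase every bit they read, and then implement these machines by ci-RNNs.

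### 3.1 Erasing Cascades

An *erasing cascade* is a finite ordered list of *banks*, each a tuple of bits with given initial contents. On each letter, the banks act in order. Each bank receives a command instructing it to:

1. emit the bits in a specified set of positions;
2. overwrite those positions with specified values;
3. apply a specified permutation to its positions.

The command may depend only on the letter and on the bits emitted by earlier banks during the same step. It cannot depend on a bit that remains in storage. The commands of earlier banks can be recomputed from this information, so they are available too. The cascade is *plain* if all its permutations are the identity.

Erasing on reading is reminiscent of the single-use registers of Bojańczyk and Stefański (2020), but their machines also have a freely readable finite control. The chain of subsets below resembles the latest appearance record of Gurevich and Harrington (1982).

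**Lemma 3.** For every finite automaton there is an erasing cascade whose contents determine the automaton's state after every word. If the automaton is counter-free, the cascade can be plain.

**Proof.** Start with the empty cascade and add the variables of Fact 2 one at a time. Suppose the cascade built so far has $n$ bits in total, with contents $s$. The next variable starts at $z_0$ and obeys
$$z\leftarrow z\,\mu(a,s),\qquad \mu(a,s)\in\mathcal M.$$
Here $\mathcal M$ is the monoid of permutations and constant maps of the range of $z$. In the counter-free case it contains only the identity $\mathbf 1$ and the constants. Define $\mu$ arbitrarily on unreachable $s$.

We cannot read $s$. We therefore store the effect on $z$ under every hypothesis about the unread bits, and substitute their values when they are eventually emitted.

*Storage.* A partial assignment $\sigma$ gives values to a subset of the $n$ positions, called its domain. For each $\sigma$ we store an entry $m_\sigma\in\mathcal M$ in one-hot form, initially $\mathbf 1$. Entries whose domains have equal size form one bank. The new banks follow the old ones, in order of decreasing domain size.

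We maintain the following invariant. There is a chain of sets of positions $Y_0\subset\dots\subset Y_n$, with $|Y_k|=k$, such that $m_\sigma=\mathbf 1$ whenever the domain of $\sigma$ is outside the chain, and
$$z=z_0\,m_{s|Y_0}\,m_{s|Y_1}\cdots m_{s|Y_n}. \tag{3}$$
Initially any chain will do. The chain need not be stored, because the product in (3) equals the product of $m_{s|Y}$ over all subsets $Y$ in order of increasing size. Thus the contents determine $z$.

*Update.* Let $X$ be the set of old positions overwritten during the current step. The new banks know $X$ and the emitted values $s|X$. Put $\tilde m_\sigma=m_\sigma\mu(a,\sigma)$ if $\sigma$ assigns all $n$ positions, and $\tilde m_\sigma=m_\sigma$ otherwise. Define
$$m'_\sigma=\begin{cases}\mathbf 1,&\text{if the domain of }\sigma\text{ meets }X,\\[2pt] \displaystyle\prod_{X'\subseteq X}\tilde m_{\sigma\cup(s|X')},&\text{otherwise,}\end{cases} \tag{4}$$
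with factors ordered by increasing $|X'|$.

The new value of $z$ is given by (3) with $\tilde m$ in place of $m$. A factor in (4) can differ from $\mathbf 1$ only if, for some $k$, the domain of $\sigma$ is $Y_k\setminus X$ and $X'=Y_k\cap X$. The sets $Y_k\setminus X$ form a chain in which equal members are consecutive. Hence (4) groups consecutive factors of (3) without changing their order. The old bits outside $X$ keep their values, so the invariant holds for any maximal chain containing the sets $Y_k\setminus X$.

Finally, the old banks permute their positions. Relabel the partial assignments by the same permutation. This preserves the invariant and moves entries only within their banks.

*Commands.* Entries whose domain meets $X$ are emitted and overwritten with $\mathbf 1$. For any other entry, (4) has the form $m'_\sigma=m_\sigma h$. The multiplier $h$ involves only $a$, $s|X$, and entries with larger domains meeting $X$. Those entries have already been emitted, so $h$ is known.

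If $h$ is constant, overwrite the entry with $h$. If $h$ is a permutation, right multiplication by $h$ permutes $\mathcal M$, so we permute the entry's bits without reading them. In the counter-free case the only such $h$ is $\mathbf 1$, and no relabelling occurs, so the cascade stays plain. ∎

### 3.2 Network Realization

**Lemma 4.** Consider an erasing cascade. Suppose that $\phi$ has two lossless slopes, or that it has one and the cascade is plain. There are numbers $\alpha_j,\varepsilon>0$ and a ci-RNN with one state coordinate per bit such that, after every word, a bit of bank $j$ is represented in $[-\varepsilon,0]$ if it is zero and in $[\alpha_j,\alpha_j+\varepsilon]$ if it is one.

**Proof.** Call a map a *block* if a feedforward network in normal form computes it. Blocks are closed under composition, placement side by side, and rescaling $F\mapsto\alpha F(\cdot/\alpha)$. They include all affine maps of norm at most one. In particular, we can discard coordinates, append zeros, and make attenuated copies $x\mapsto(x,\dots,x)/\sqrt N$.

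We temporarily allow ReLU units. Projection onto a half-space is then a block: in suitable orthonormal coordinates it applies ReLU to one coordinate and keeps the others.

*Step 1: overwriting.* Take a bit $s$ and two controls $c,c'$, and append a coordinate $o=0$. Project $(s,c,o)$ onto $\{s+c\le o\}$, and then project $(s,c')$ onto $\{c'\le s\}$. Discard $c,c'$ and clip $s$ to $[0,1]$ as in Example 1. The results are:

| $(c,c')$ | Emitted $o$ | Value before clipping | New bit |
|---|---|---|---|
| $(-4,-4)$ | $0$ | $s$ | $s$ |
| $(6,-4)$ | $(s+6)/3$ | $(2s-6)/3$ | $0$ |
| $(6,6)$ | $(s+6)/3$ | $(s+6)/3$ | $1$ |

In the first row, both half-space constraints hold strictly. In the other rows, $o$ reveals the old bit and the value before clipping is strictly outside $[0,1]$.

*Step 2: permuting.* This step is needed only when the cascade is not plain. Choose a rescaling $\Phi$ of $\phi$ and points $c_\pm$ such that $\Phi$ has slope $\pm1$ on $[c_\pm-2,c_\pm+2]$. The map
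$$(t,c)\mapsto\tfrac12\big(\Phi(c+t)-\Phi(c-t)\big)$$
is a block. To see this, pass to the orthonormal coordinates $(c\pm t)/\sqrt2$, apply $\Phi(\sqrt2\,\cdot)/\sqrt2$ to each, and divide their difference by $\sqrt2$.

The map equals $\pm t$ exactly whenever $|t|\le1$ and $|c-c_\pm|\le1$. Apply it to $t=(s-s')/\sqrt2$ while keeping $(s+s')/\sqrt2$. According to the control, this either retains or exchanges two bits $s,s'$. A fixed, sufficiently long list of controlled exchanges realizes every permutation of a bank.

*Step 3: wiring.* Give each bank an attenuated copy of the outputs $o$ of all earlier banks. The controls required by bank $j$ are a function of these copies and the letter, on a finite domain. Some ReLU network computes this function. By positive homogeneity, a sufficiently small multiple $\alpha_j$ of that network is a block, with the letter entering through the biases. Run bank $j$ at scale $\alpha_j$. Choosing $\alpha_1,\alpha_2,\dots$ in order gives a network that simulates the cascade exactly.

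*Step 4: removing the ReLU units.* Let $M$ exceed by one the magnitude of every argument of a ReLU unit, over the finitely many contents and letters.

Since $\phi$ is not affine, a maximal interval of slope $\pm1$ has a finite endpoint. Shifts, sign changes and rescaling therefore give a block $\tilde\phi$ with $\tilde\phi(t)=t$ on $[0,M]$ and
$$t<\tilde\phi(t)\le-t\qquad(t<0).$$
The strict inequality follows from maximality of the interval. The average $\psi_0(t)=(t+\tilde\phi(t))/2$ is a block, obtained by making two attenuated copies and recombining them. It is non-decreasing, fixes $[0,M]$, and satisfies $t<\psi_0(t)\le0$ for $t<0$. Its iterates at $-M$ thus increase to zero. Given $\varepsilon>0$, some iterate $\psi$ fixes $[0,M]$ and maps $[-M,0]$ into $[-\varepsilon,0]$.

Replace every ReLU unit by $\psi$, and suppose the state lies in the stated intervals. All blocks are non-expansive and each replacement adds error at most $\varepsilon$. During one step, all signals therefore differ from those of the exact network by at most $C\varepsilon$, with $C$ independent of $\varepsilon$. For sufficiently small $\varepsilon$:

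- A retained bit reaches the clip unchanged, because both projections still use the identity part of $\psi$.
- An overwritten bit reaches the clip below $0$ or above $\alpha_j$, as required.
- The modified clip $\alpha_j-\psi(\alpha_j-\psi(s))$ sends the values $s\le0$ that occur into $[-\varepsilon,0]$, and the values $s\ge\alpha_j$ into $[\alpha_j,\alpha_j+\varepsilon]$.
- The controlled exchanges remain exact.

The representation is thus preserved at every step. ∎

## 4 Results

### 4.1 Classification

**Theorem 1.** Let $\phi$ be 1-Lipschitz. The class of languages recognized by bounded ci-RNNs with activation $\phi$ is $\mathsf D$, $\mathsf Q$ or $\mathsf{REG}$, according as $\phi$ has zero, one or two lossless slopes.

**Proof.** *Constructions.* For $\mathsf D$, use a shift register holding the last $k$ letters and a one-hot clock of period $p$. These need only identity units. For $\mathsf{REG}$, combine Lemmas 3 and 4.

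For $\mathsf Q$, these lemmas give a network for the counter-free automaton over $\Sigma\times\mathbb Z_p$. Place $p$ copies in slots indexed by $\mathbb Z_p$. On letter $a$, the copy in slot $j$ processes $(a,j+1)$ and moves to slot $j+1$. A one-hot marker travels with the copy that started in slot $0$, which receives the correct time stamps. Moving the copies and the marker is an orthogonal map, so normal form is preserved.

In each construction, the states lie in finitely many disjoint compact boxes, and membership is constant on each box. A Lipschitz output map, indeed a finite ReLU network, gives the required values $\pm1$.

*Converses.* Let a bounded ci-RNN recognize $\mathcal L$. Lemma 1 shows that $\mathcal L$ is regular, which settles the case of two lossless slopes. In the other cases, define
$$\mathcal H=\{\xi:\ |\bar A^k\xi|=|\xi|\text{ for all }k\ge0\}.$$
This is the intersection of the decreasing subspaces $\ker\big(I-(\bar A^k)^\top\bar A^k\big)$, so it equals one of them, say the one with $k=k_0$. The matrix $\bar A$ restricts to an orthogonal map $U$ of $\mathcal H$.

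*One lossless slope.* Suppose $\mathcal L\notin\mathsf Q$. By Fact 1, there are words $v,w$ of equal length $m$ that act on the minimal automaton as the identity of a group and as an element of order $p>1$ in that group. Some state $q$ in the image of $v$ then satisfies
$$q\cdot w\ne q,\qquad q\cdot w^p=q.$$

The closure of the powers of $U^m$ is a compact abelian Lie group. Let $n$ be its number of components, and put $V=U^{mn}$. The powers of $V^p$ lie in the identity component, and their closure has finite index, so they are dense in that component. The component also contains $V^{-1}$. It follows that
$$\liminf_{i\to\infty,\ i\equiv r\ (\mathrm{mod}\ p)}\|V^i-I\|=0\qquad\text{for }r=0,1. \tag{5}$$

The word $W=wv^{n-1}$ has length $mn$ and acts on the automaton as $w$. Let $\xi_0$ be the model state after a word leading to $q$, and put $\xi_{k+1}=F_W(\xi_k)$. Choose a word $w'$ accepted from exactly one of $q$ and $q\cdot w$. For a suitable sign, the Lipschitz function $h=\pm g\circ F_{w'}$ satisfies
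$$h(\xi_k)\ge1\ \text{ if }k\equiv0,\qquad h(\xi_k)\le-1\ \text{ if }k\equiv1\pmod p. \tag{6}$$

As in the classical theory of averaged maps (Baillon et al., 1978), we study the increments $\Delta_k=\xi_{k+1}-\xi_k$. They are differences of two trajectories driven by $WWW\cdots$, so the distance between these trajectories decreases to a limit. Choose multiples $k_j\to\infty$ of $p$ along which $\xi_{k_j}$ converges and $\Delta_{k_j}\to\Delta$. The limiting pair of trajectories keeps a constant distance. Applying Lemma 2(a) letter by letter gives
$$\Delta\in\mathcal H,\qquad \Delta_{k_j+i}\to V^i\Delta\quad\text{for each }i\ge0. \tag{7}$$
Since $V$ is orthogonal, we can write $\Delta=\nu+(V-I)\zeta$ with $V\nu=\nu$. Summing (7) gives
$$\xi_{k_j+i}-\xi_{k_j}\to i\nu+(V^i-I)\zeta. \tag{8}$$

Fix $N\ge2$. By (5), choose $i_1<\dots<i_N$, alternately congruent to $0$ and $1$ modulo $p$, with $\operatorname{Lip}(h)\,|(V^{i_r}-I)\zeta|<1/2$ for every $r$. For large $j$, (6) and (8) imply that
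$$h(\xi_{k_j}+i_1\nu),\ \dots,\ h(\xi_{k_j}+i_N\nu)\quad\text{alternate in sign.} \tag{9}$$
In particular $\nu\ne0$. Then (8), for large $i$, contradicts boundedness. Hence $\mathcal L\in\mathsf Q$.

*No lossless slopes.* Let $\xi\in\mathcal H$. As $\xi$ passes through the product defining $\bar A$, every $S_\ell$ preserves its norm. Its coordinates at non-affine units therefore vanish. Induction over the layers gives
$$F_a(x+\xi)=F_a(x)+U\xi$$
for all $x$ and $a$. Consequently, for all real $t$,
$$|F_a(x)-F_a(x')+tU\xi|^2\le|x-x'+t\xi|^2.$$
The quadratic terms in $t$ cancel, so the linear terms must agree. If $\Pi$ is the orthogonal projection onto $\mathcal H$, this says that
$$\Pi F_a(x)=U\Pi x+c_a$$
for some vector $c_a$.

All the $c_a$ are equal. Otherwise, feed two trajectories the letters $(a,b)$ or $(b,a)$ at each step, where $c_a\ne c_b$. Their projected difference $D$ becomes $UD\pm(c_a-c_b)$. One choice increases $|D|^2$ by at least $|c_a-c_b|^2$, contradicting boundedness.

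Let $\mathcal R$ be the closure of the set of reachable states. Words of equal length now give pairs in the compact set
$$\mathcal K=\{(x,x')\in\mathcal R^2:\ \Pi(x-x')=0\},$$
which is invariant under every common letter. A non-zero difference in $\mathcal K$ lies outside $\mathcal H$. By Lemma 2(a), every word of length $k_0$ strictly reduces its norm. By compactness, the reduction is bounded away from zero on pairs at distance at least $\delta$, with $\delta$ from Lemma 1.

Hence, for some $k$, every word $w$ of length $k$ brings every pair in $\mathcal K$ to distance less than $\delta$. Fix a letter $a$. For any word $v$ of length $n$, Lemma 1 gives
$$vw\in\mathcal L\iff a^nw\in\mathcal L.$$
Since $\mathcal L$ is regular, the right side is eventually periodic in $n$, with threshold and period independent of $w$. Thus $\mathcal L\in\mathsf D$. ∎

For ReLU, rescaling leaves the activation unchanged, so the whole class $\mathsf Q$ is reached with $P_\ell=I$. The restriction to $\mathsf Q$ comes from the form of the certificate. Indeed, $|t|=2\operatorname{relu}(t)-t$, and the bound $(2d'-d)^2\le d^2$ is exactly the condition $d'(d-d')\ge0$ used by Revay et al. (2021). By Theorem 1, ReLU networks certified at rate one through that condition reach all regular languages.

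### 4.2 Unbounded States

An integrator can count, and a periodic output function can then recover parity. A finite ReLU output network cannot exploit unbounded states in this way.

**Theorem 2.** The regular languages recognized by ReLU ci-RNNs whose output map is a finite ReLU network are exactly those in $\mathsf Q$, even when unbounded states are allowed.

**Proof.** Theorem 1 gives every language in $\mathsf Q$. For the converse, repeat its argument for one lossless slope. The increments $\Delta_k$ are still bounded, so we can choose multiples $k_j\to\infty$ of $p$ with $\Delta_{k_j}\to\Delta$. The loss of squared distance per letter tends to zero, so Lemma 2(b) gives (7) without convergence of $\xi_{k_j}$. Thus (9) holds for every $N$.

However, $h$ is now affine on each of finitely many convex polyhedra covering the state space. Its number of sign changes along a line is therefore bounded independently of the line. This contradicts (9). ∎

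### 4.3 Strictly Contracting Models

Say that $\mathcal L$ is *recognized with fixed resources* if there are a fixed architecture and a constant $C$ with the following property. For every $T$, some ci-RNN of that architecture with $\lambda<1$ classifies all words of length at most $T$ with margin one. Its states on those words, the Lipschitz constant of $g$, and the norms of $A_\ell,B_\ell,b_\ell,P_\ell,P_\ell^{-1}$ in (1)–(2) are all at most $C$.

**Corollary 1.** The languages recognized with fixed resources are exactly those given by Theorem 1.

**Proof.** Given such a family, clip each output map to $[-1,1]$. Along a subsequence $T\to\infty$, the parameters and initial states converge. By Arzelà–Ascoli, we may also assume that the output maps converge locally uniformly. The norm conditions of Section 2.1 pass to the limit, as do the state and output for each fixed word. The limit is a bounded ci-RNN recognizing $\mathcal L$.

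Conversely, take a bounded ci-RNN recognizing $\mathcal L$ and append a layer of identity units with weight $\sqrt\lambda I$. For any fixed $T$ and $\lambda<1$ close enough to one, the states and outputs up to time $T$ change by less than $1/2$. Doubling $g$ restores the margin. ∎

### 4.4 Linear Outputs

For ReLU, the nonlinear output map in Theorem 1 is necessary, and the cost of a linear one can be quantified. Consider the words over $\{a,b\}$ whose first and last letters agree. This language is in $\mathsf Q$.

**Proposition 1.** Suppose an $L$-layer ReLU ci-RNN in normal form, with output $c^\top x+c_0$, classifies this language with margin one up to length $T$. Then, whatever its width,
$$|c|\,|x_a-x_b|\ge2\sqrt{(T-1)/L}.$$

**Proof.** Put $\Delta_w=x_{aw}-x_{bw}$. If $w$ has length at most $T-2$, then $c^\top\Delta_{wa}\ge2$ and $c^\top\Delta_{wb}\le-2$. One of these two differences is at distance at least $2/|c|$ from $\bar A\Delta_w$. By Lemma 2(b), the corresponding letter reduces $|\Delta_w|^2$ by at least $4/(L|c|^2)$. Starting from the empty word and choosing such a letter $T-1$ times proves the bound. ∎
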